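# Mixing Time Times Irreversibility Determines the Gain of Markov Sampling for SVM Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov sampling builds the training set for support vector machine classification (SVMC) by accepting or rejecting each candidate in the light of the last accepted sample. Existing generalization bounds treat the resulting dependence as a cost. We ask how much it can be worth. For uniform inputs on $[0,1]^d$, $\alpha$-Hölder regression functions and Tsybakov exponent $q<2$, we find the optimal learning rate over all samplers with mixing time $\tau$, irreversibility $\sigma$ and a pilot sample of size $N$. Up to constants, $m$ accepted samples are worth $m(1+\sigma\tau+N^{2\alpha/(2\alpha+d)})^{q/2}$ independent ones. Thus the dependence in a reversible sampler, such as a Metropolis rule, adds nothing to the rate available from its pilot. In an irreversible sampler, slow mixing multiplies the effective sample size, up to the rate of active learning. The lower bound rests on a new perturbation inequality for stationary distributions.**

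***Index Terms*—Irreversibility, learning rate, Markov sampling, minimax lower bound, mixing time, support vector machine classification (SVMC).**

## I. Introduction

When a dataset is too large to train on, one must decide which samples to keep. Xu *et al.* [1] proposed to decide by a Metropolis rule. A preliminary model is fitted to a pilot sample, and each candidate is accepted with a probability that compares its loss with the loss of the last accepted sample. The accepted samples form a uniformly ergodic Markov chain (u.e.M.c.). In the experiments of [1], SVMC usually generalizes better from this chain than from as many independent and identically distributed (i.i.d.) samples. Zou *et al.* [2] iterated the procedure.

The available theory points the other way. The bound in [1] has the i.i.d. exponent, and it deteriorates as the chain mixes more slowly. Steinwart and Christmann [3] likewise pay for dependence through a reduced effective sample size. Nagaraj *et al.* [4] showed for regression that an unfavorable chain can divide the sample size by its mixing time. These results concern a chain that is handed to the learner. In Markov sampling the learner designs the chain, which suggests a different question: *can the dependence on the last accepted sample improve the learning rate, and what kind of chain does it take?*

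The answer is governed by the product of the mixing time $\tau$ and a number $\sigma\in[0,1]$ that measures the failure of detailed balance. Without a pilot, the best sampler multiplies the sample size by a factor of exact order $(1+\sigma\tau)^{q/2}$. The two ends of this scale are known exponents: the i.i.d. rate of Audibert and Tsybakov [5], and the active learning rate of Minsker [6] and Locatelli *et al.* [7]. To our knowledge, neither the rates in between nor the obstruction for reversible samplers has been found before.

Section II defines the samplers. Section III states the results and proves the lower bound. Section IV constructs optimal samplers and proves the upper bound. Section V discusses the scope of the results, and Section VI concludes.

## II. Preliminaries

### A. SVMC Algorithm

Let $\mathcal X=[0,1]^d$ with the maximum norm, and let $\mathcal Z=\mathcal X\times\{-1,1\}$. Inputs are uniformly distributed, so a distribution $P=P_\eta$ on $\mathcal Z$ is determined by $\eta(x)=\mathrm E[Y\mid X=x]$. The excess misclassification error of a classifier $\hat f$ is

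$$\mathcal E_P(\hat f)=\int_{\mathcal X}|\eta(x)|\,\mathbf 1\{\hat f(x)\ne\operatorname{sgn}\eta(x)\}\,dx .$$

It is always measured under $P$, not under the stationary law of the sampler.

*Definition 1:* Fix $d\ge2$, $0<\alpha\le1$, $0<q<2$ with $\alpha q\le1$, and $L\ge1$. The class $\mathcal P$ consists of all $P_\eta$ with

$$|\eta(x)-\eta(x')|\le L|x-x'|^\alpha,\qquad \operatorname{vol}\{|\eta|\le t\}\le C_0t^q\quad(t>0).$$

Here $C_0$ is fixed and sufficiently large in terms of $d,\alpha,q$.

If $\alpha q>1$, no such $\eta$ changes sign (cf. [5, Prop. 3.4]). Hence for $\alpha>1/2$ the condition $q<2$ excludes no problem with a decision boundary.

Put $D=d/\alpha$, so that $D\ge2q$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\alpha,q,L,C_0$. Summing over the dyadic level sets of $|\eta|$ gives, for fixed $p>q$,

$$\int_{\mathcal X}\min\{1,(t/|\eta|)^p\}\,dx\lesssim t^q. \tag{1}$$

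For a sample $S=\{(x_i,y_i)\}_{i=1}^m$ and a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, the SVM classifier is $\operatorname{sgn}f_S$, where

$$f_S=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(1-y_if(x_i))_++\lambda\|f\|_K^2\Big\}. \tag{2}$$

We use the product triangular kernel $K_h(x,x')=\prod_{l=1}^d\big(1-|x^{(l)}-x'^{(l)}|/(2h)\big)_+$.

### B. Markov Samplers

An *acceptance rule* is a measurable function $a:\mathcal Z\times\mathcal Z\to[0,1]$. Draw $z_1$ from $P$. Given $z_i$, draw independent candidates $z_*$ from $P$, accept each with probability $a(z_i,z_*)$, and let $z_{i+1}$ be the first one accepted. The training sample $S=(z_1,\dots,z_m)$ is a Markov chain with kernel

$$Q_P(z,dz')=\frac{a(z,z')P(dz')}{\int a(z,\cdot)\,dP}. \tag{3}$$

We require the denominator to be positive. The choice $a\equiv1$ is random sampling.

For probability measures, let $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$, and let

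$$\Delta(\mu,\mu')=\int\frac{(d\mu-d\mu')^2}{d\mu+d\mu'}\in[0,2]$$

be the triangular discrimination. It dominates $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, and $2\|\mu-\mu'\|_{TV}^2\le\Delta\le2\|\mu-\mu'\|_{TV}$.

*Definition 2:* The *mixing time* $t_{\rm mix}(Q)$ is the least $k\ge1$ with $\sup_{z,z'}\|Q^k(z,\cdot)-Q^k(z',\cdot)\|_{TV}\le1/4$. It is finite exactly for u.e.M.c., and then the stationary law $\pi$ satisfies

$$\|Q^k(z,\cdot)-\pi\|_{TV}\le4^{-\lfloor k/t_{\rm mix}(Q)\rfloor}. \tag{4}$$

Let $F(dz,dz')=\pi(dz)Q(z,dz')$, and let $F^\top$ be its image under $(z,z')\mapsto(z',z)$. The *irreversibility* of $Q$ is

$$\operatorname{irr}(Q)=\tfrac12\Delta(F,F^\top)\in[0,1].$$

The irreversibility vanishes exactly when detailed balance holds. Up to normalization, it is the pseudo-entropy production of statistical physics (see [8]).

*Definition 3:* A *sampler of type $(N,\sigma,\tau)$* draws a pilot $S_0\sim P^N$, selects an acceptance rule as a measurable function of $S_0$, and runs it on fresh candidates. For every value of $S_0$ and every $P\in\mathcal P$, the selected rule must satisfy $\operatorname{irr}(Q_P)\le\sigma$ and $t_{\rm mix}(Q_P)\le\tau$. The sampler may depend on $m$ and on the class $\mathcal P$.

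*Remark 1:* The core of Algorithm 1 in [1] is the rule $a(z,z')=\min\{1,w(z')/w(z)\}$, where $w(x,y)=\exp\{-(1-yf_0(x))_+\}$ and $f_0$ is trained on $N\le m$ pilot samples. Here $F$ is proportional to $\min\{w(z),w(z')\}P(dz)P(dz')$, so $\sigma=0$ (cf. [9]). We do not model the additional devices in [1] for ties, repeated rejections and class balance.

## III. Estimating Learning Rates

Throughout, $0\le N\le m$, $0\le\sigma\le1$, $\tau\ge1$, and

$$H=1+\sigma\tau+N^{\frac2{2+D}},\qquad \delta=\big(mH^{q/2}\big)^{-\frac1{2+D}},\qquad \tau_m=m^{\frac2{2+D-q}} .$$

### A. Main Results

*Theorem 1:* Let $\tau\le\tau_m$. For every sampler of type $(N,\sigma,\tau)$ and every classifier $\hat f$ computed from $(S_0,S)$,

$$\sup_{P\in\mathcal P}\mathrm E\,\mathcal E_P(\hat f)\ge c\,\delta^{1+q}.$$

If $z_1$ is instead drawn from the stationary law, the same bound holds under the weaker condition $\sigma\tau\le\tau_m$.

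*Theorem 2:* Let $\tau\le\tau_m$, and let $h$ be the largest integer power of $2$ with $h^\alpha\le\delta/2$. There is a sampler of type $(N,\sigma,\tau)$ for which algorithm (2), with kernel $K_h$ and any $\lambda\ge1/2$, satisfies

$$\sup_{P\in\mathcal P}\mathrm E\,\mathcal E_P(\operatorname{sgn}f_S)\le C\,\delta^{1+q}.$$

This holds for both ways of drawing $z_1$. The sampler never reads the label of a rejected candidate.

*Corollary 1:* For $\tau\le\tau_m$, the minimax excess misclassification error, optimized over all samplers of type $(N,\sigma,\tau)$ and all learning algorithms, is of exact order

$$\Big[m\Big(1+\sigma\tau+N^{\frac{2\alpha}{2\alpha+d}}\Big)^{q/2}\Big]^{-\frac{\alpha(1+q)}{2\alpha+d}}. \tag{5}$$

TABLE I. THREE CASES OF (5), WRITTEN AS $m^{-\theta}$

| Sampler | $\theta$ | $d=2,\ \alpha=q=1$ |
|---|---|---|
| No pilot, $\sigma\tau=O(1)$ | $\frac{1+q}{2+D}$ | $1/2$ |
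| Reversible, pilot of size $m$ | $\frac{(1+q)(2+D+q)}{(2+D)^2}$ | $5/8$ |
| No pilot, $\sigma=1$, $\tau=\tau_m$ | $\frac{1+q}{2+D-q}$ | $2/3$ |

*Remark 2:* We compare (5) with earlier results.

1) The first row of Table I is the i.i.d. rate of [5]. A sampler without a pilot can improve on it only if $\sigma\tau\to\infty$. Slow mixing, which weakens the bounds in [1] and [4], is therefore necessary for a gain.

2) For $\sigma=0$, the optimum is attained by a rule that ignores the last accepted sample (Algorithm 2 below). No Metropolis rule, whatever its loss function or preliminary model, has a better minimax rate than independent thinning with the same pilot size.

3) The third row is the exponent of active learning. It was proved optimal in [6], and attained up to logarithms in [6] and [7] by algorithms that use the whole history. Those algorithms also adapt to $\alpha,q$ and allow more general marginals. Here it is attained by one fixed function $a(z,z')$ followed by SVMC. Theorem 1 is stronger than the active learning lower bound whenever $H=o(\tau_m)$.

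4) An irreversible chain with $\sigma\tau\ge1$ is worth a pilot of size $(\sigma\tau)^{1+D/2}$. Once $\sigma\tau\gg m^{2/(2+D)}$, the best such chain outperforms every reversible sampler with $N\le m$.

### B. Main Tools

Put $u=H^{-1/2}$. Under the hypotheses of either theorem, $H\le3\tau_m$. Hence

$$m\delta^{2+D}=u^q,\qquad (u/\delta)^{2+D}=(\tau_mu^2)^{\frac{2+D-q}2},\qquad\delta\le2u. \tag{6}$$

The first lemma limits how strongly the stationary law can react to the data distribution. General perturbation bounds for u.e.M.c. [10] give a change of order $\varepsilon\tau$ in total variation. We obtain $\varepsilon\sqrt{1+\sigma\tau}$, in a stronger distance.

The reason is that changing $P$ in (3) multiplies the flow $F$ by a symmetric factor. Physicists call such perturbations kinetic. For finite-state jump processes, bounds on the *linear* response to them in terms of entropy production were proposed in [11] and proved in [12] and [8]. Lemma 1 is a counterpart for finite perturbations on a general state space.

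*Lemma 1:* Let $P'=rP$ with $|r-1|\le\varepsilon$. Let $Q=Q_P$ and $Q'=Q_{P'}$ come from the same acceptance rule and be uniformly ergodic, with stationary laws $\pi$ and $\pi'$. If $\operatorname{irr}(Q)\le\sigma$ and $t_{\rm mix}(Q')\le\tau$, then

$$\sqrt{\Delta(\pi,\pi')}\le30\,\varepsilon\sqrt{1+\sigma\tau}.$$

*Proof:* Write $\Delta=\Delta(\pi,\pi')$. We may assume $\varepsilon\le1/6$ and $\tau=t_{\rm mix}(Q')$.

*Step 1: Symmetrization.* Let $R(z,z')=r(z)r(z')$, so that $|R-1|\le3\varepsilon\le1/2$. By (3), $Q'(z,dz')=r(z')Q(z,dz')/Qr(z)$. Therefore

$$R\,F=\tilde\pi(dz)Q'(z,dz'),\qquad\text{where }\tilde\pi=r\,(Qr)\,\pi\text{ and }|d\tilde\pi/d\pi-1|\le3\varepsilon .$$

For bounded $g$, put $\nabla g(z,z')=g(z)-g(z')$ and $V(g)=\int(\nabla g)^2dF$. Stationarity gives $\int\nabla g\,dF=0$, and $(R-1)\nabla g$ is antisymmetric. Thus

$$\tilde\pi(g-Q'g)=\int R\,\nabla g\,dF=\frac12\int(R-1)\nabla g\,d(F-F^\top).$$

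The Cauchy–Schwarz inequality with respect to $F+F^\top$ yields

$$|\tilde\pi(g-Q'g)|\le3\varepsilon\sqrt{\sigma V(g)}. \tag{7}$$

*Step 2: The Poisson equation.* Let $\phi=d(\pi-\pi')/d(\pi+\pi')$, with $|\phi|\le1$. Then $\int\phi^2d(\pi+\pi')=\Delta$ and $\pi(\phi)=-\pi'(\phi)=\Delta/2$. So $\bar\phi=\phi+\Delta/2$ satisfies $\pi'(\bar\phi)=0$ and $\pi(\bar\phi)=\Delta$.

Put $\beta_k=4^{-\lfloor k/\tau\rfloor}$. We have $Q'^k\bar\phi(z)=\int\phi\,d(Q'^k(z,\cdot)-\pi')$. By (4) and the Cauchy–Schwarz inequality,

$$|Q'^k\bar\phi|\le2\beta_k,\qquad |Q'^k\bar\phi|^2\le2\beta_k\big(Q'^k(\phi^2)+\pi'(\phi^2)\big).$$

Hence $g=\sum_{k\ge0}Q'^k\bar\phi$ solves $g-Q'g=\bar\phi$, with $\|g\|_\infty\le3\tau$ and $\|g\|_{L^2(\pi')}\le4\tau\sqrt\Delta$. Since $\pi=\pi'+\phi\,(\pi+\pi')$,

$$\pi|g\bar\phi|\le\pi'|g\phi|+3\tau\Delta+\tfrac32\tau\Delta\le9\tau\Delta. \tag{8}$$

*Step 3: Bounding $V=V(g)$.* Integrate the identity $(\nabla g)^2=2g(z)\nabla g-\nabla(g^2)$ against $RF$. Use (8) for the first term. For the second, apply (7) to $g^2$, noting that $V(g^2)\le36\tau^2V$. This gives

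$$V/2\le2\tilde\pi(g\bar\phi)-\tilde\pi\big(g^2-Q'(g^2)\big)\le27\tau\Delta+18\varepsilon\tau\sqrt{\sigma V}.$$

Hence $\sqrt V\le36\varepsilon\tau\sqrt\sigma+8\sqrt{\tau\Delta}$. Now (7) and $\pi|\bar\phi|\le2\sqrt\Delta$ give

$$\Delta=\pi(\bar\phi)\le|\tilde\pi(\bar\phi)|+3\varepsilon\,\pi|\bar\phi|\le108\varepsilon^2\sigma\tau+24\varepsilon\sqrt{\sigma\tau\Delta}+6\varepsilon\sqrt\Delta .$$

With $\varepsilon'=\varepsilon\sqrt{1+\sigma\tau}$, we obtain $\Delta\le108\varepsilon'^2+25\varepsilon'\sqrt\Delta$. So $\sqrt\Delta\le30\varepsilon'$. ■

*Lemma 2:* If $P'=rP$ with $|r-1|\le\varepsilon\mathbf 1_A$ and $\varepsilon\le1/2$, then

$$\mathrm{KL}\big(Q_P(z,\cdot)\,\|\,Q_{P'}(z,\cdot)\big)\le\varepsilon^2Q_P(z,A).$$

*Proof:* The divergence equals $\ln Q_Pr-Q_P\ln r$, which is at most $Q_P(r-1-\ln r)\le Q_P\big((r-1)^2\big)$. ■

For the upper bound, partition $\mathcal X$ into cubes of side $h$. Let $m(x)$ be the number of training inputs in the $h$-cube containing $x$. Fix $\zeta=\frac12\min\{q,2-q\}$.

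*Lemma 3:* Suppose that the acceptance rule does not depend on the candidate's label. Suppose also that, whenever $t=|\eta(x)|\ge\delta$,

$$\Pr\big\{m(x)<c\,t^{-2}(t/\delta)^{\zeta/2}\big\}\le C(\delta/t)^4. \tag{9}$$

Then the SVM of Theorem 2 satisfies $\mathrm E\,\mathcal E_P(\operatorname{sgn}f_S)\lesssim\delta^{1+q}$.

*Proof:* Dropping the positive part in (2) can only lower the objective. The lowered objective is minimized by $f=(2\lambda m)^{-1}\sum_iy_iK_h(x_i,\cdot)$. Since $|f|\le1$, the two objectives agree at $f$. So $f_S=f$.

Let $\eta(x)=t\ge2L\delta$; the negative case is symmetric. Put $k_i=K_h(x_i,x)\in[0,1]$. If $k_i>0$, then $\eta(x_i)\ge t-L(2h)^\alpha\ge t/2$. Given the past and $x_i$, the label $y_i$ has mean $\eta(x_i)$. Applying Hoeffding's lemma successively gives

$$\mathrm E\exp\Big\{-\frac t2\sum_iy_ik_i+\frac{t^2}8\sum_ik_i\Big\}\le1 .$$

Also $\sum_ik_i\ge2^{-d}m(x)$. By Markov's inequality and (9),

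$$\Pr\{f_S(x)\le0\}\le e^{-c(t/\delta)^{\zeta/2}}+C(\delta/t)^4\lesssim(\delta/t)^4 .$$

Therefore $\mathrm E\,\mathcal E_P(\operatorname{sgn}f_S)\lesssim\delta\int\min\{1,(\delta/|\eta|)^3\}\,dx$, and (1) finishes the proof. ■

### C. Proof of Theorem 1

The usual construction [5], [6] places small bumps with unknown signs on a fixed set. That set is known in advance, so a sampler could concentrate on it. We hide it at the end of random nested sequences of cubes, and show scale by scale that the sampler cannot find it.

*Step 1: A random distribution in $\mathcal P$.* Let $b=u^{1/\alpha}$ and $k=\lfloor u^{q/d}/b\rfloor\ge1$. Divide $R_0=[0,kb]^d$ into $n_0=k^d$ cells $B$ of side $b$. Put $u_i=2^{-di/q}u$ for $i\ge0$, and $u_{-1}=1$.

For a constant $c_1<1/2$ to be chosen, let $I$ be the first index with $u_I\le c_1\delta$, and write $\varepsilon=u_I$. By (6), $I\ge1$. Hence $2^{-d/q}c_1\delta<\varepsilon\le c_1\delta$ and $\varepsilon\le1/2$.

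In each cell choose nested cubes $B=R_{B,0}\supset\dots\supset R_{B,I}$. Here $R_{B,i}$ is one of the $2^d$ half-size subcubes of $R_{B,i-1}$, selected by a digit $v_{B,i}$. With $R_i=\bigcup_BR_{B,i}$,

$$2^{-d}u_i^q\le\operatorname{vol}R_i\le u_i^q,\qquad u_i^{1/\alpha}\le2^{-i}b. \tag{10}$$

Cut each $R_{B,I}$ into $n_1$ congruent cubes $A$, called boxes, of side $h_1\in[\varepsilon^{1/\alpha}/2,\varepsilon^{1/\alpha}]$. There are $M=n_0n_1\asymp\varepsilon^{q-D}$ boxes. Index them by their cell and their position within $R_{B,I}$, and give each a sign $\omega_A$. All digits and signs are independent and uniform. Define

$$g_j(x)=\min\{\operatorname{dist}(x,R_j)^\alpha,u_{j-1}\},\qquad\eta_i=\tfrac14\max\{u_i,g_0,\dots,g_i\},$$

$$\eta(x)=\tfrac14\max_{j\le I}g_j(x)+\tfrac14\sum_A\omega_A\operatorname{dist}(x,\mathbb R^d\setminus A)^\alpha .$$

The functions $\eta_0,\dots,\eta_I,\eta$ are bounded by $1/4$ and have Hölder constant at most $1$. The function $\eta_i$ depends only on the digits of level at most $i$. Since $g_j\le u_i$ for $j>i$,

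$$\|\eta-\eta_i\|_\infty\le u_i/2. \tag{11}$$

We check the noise condition. If $u_j\le t<u_{j-1}$, then $\{g_j\le t\}$ is the $t^{1/\alpha}$-neighborhood of $R_j$, and its volume is at most $5^dt^q$. For $j\ge1$ this follows from (10). For $j=0$ it holds because $kb$ and $t^{1/\alpha}$ are both at most $t^{q/d}$. This bounds the volume of $\{4\eta_i\le t\}$ for all $t<1$, and that of $\{4|\eta|\le t\}$ for $\varepsilon\le t<1$.

For $t<\varepsilon$, the set $\{4|\eta|\le t\}$ lies within distance $t^{1/\alpha}\le2h_1$ of the boundaries of the boxes. Since $\alpha q\le1$, its volume is at most

$$CMh_1^{d-1}t^{1/\alpha}\le C\varepsilon^q(t/\varepsilon)^{1/\alpha}\le Ct^q .$$

These constants depend only on $d,\alpha,q$. So $P_\eta$ and all $P_{\eta_i}$ belong to $\mathcal P$.

*Step 2: The stationary law gives little mass to $R_I$.* Draw $S_0\sim P_\eta^N$ and consider the rule it selects. Let $\pi_i$ and $\pi$ be the stationary laws of this one rule under $P_{\eta_i}$ and $P_\eta$. The densities $(1+y\eta(x))/2$ and $(1+y\eta_i(x))/2$ are at least $3/8$, and $\sqrt{1+\sigma\tau}\le1/u$. Thus (11) and Lemma 1 give

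$$\sqrt{\Delta(\pi_i,\pi_{i+1})}\le40\,u_i/u,\qquad\sqrt{\Delta(\pi_I,\pi)}\le40\,\varepsilon/u. \tag{12}$$

Identify subsets of $\mathcal X$ with their preimages in $\mathcal Z$, and put

$$\Phi_i(\mu)=n_0^{-1/2}\sum_B\sqrt{\mu(R_{B,i})}.$$

All measures considered here give zero mass to the boundaries of cubes. By the Cauchy–Schwarz inequality,

$$\Phi_i(\mu)\le1,\qquad|\Phi_i(\mu)-\Phi_i(\mu')|\le\sqrt{\Delta(\mu,\mu')}. \tag{13}$$

Fix $i<I$. Let $\mathcal G_i$ be generated by $S_0$ and the digits of level at most $i$, so that $\pi_i$ is $\mathcal G_i$-measurable. Let $\chi_B$ be the $\ell^1$ distance between the law of $v_{B,i+1}$ given $\mathcal G_i$ and the uniform law.

Changing $v_{B,i+1}$ alone changes $\eta$ by at most $u_i$, and only within distance $b$ of $B$. The Kullback–Leibler divergence between the two laws of the pilot is therefore at most

$$CNb^du_i^2=CNu^{2+D}(u_i/u)^2\le C(u_i/u)^2 .$$

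This bounds the mutual information between $v_{B,i+1}$ and $S_0$, given all other digits and signs. Since $v_{B,i+1}$ is independent of those, it also bounds the mutual information between $v_{B,i+1}$ and $\mathcal G_i$. Pinsker's inequality gives $\mathrm E\chi_B^2\le C(u_i/u)^2$.

Averaging over the $2^d$ subcubes and using the concavity of the square root,

$$\mathrm E\Big[\sqrt{\pi_i(R_{B,i+1})}\,\Big|\,\mathcal G_i\Big]\le2^{-d/2}\sqrt{\pi_i(R_{B,i})}+\chi_B\sqrt{\pi_i(B)} .$$

Sum over $B$, and use $\sum_B\chi_B\sqrt{\pi_i(B)}\le(\sum_B\chi_B^2)^{1/2}$. Together with (12) and (13), this gives

$$\mathrm E\,\Phi_{i+1}(\pi_{i+1})\le2^{-d/2}\,\mathrm E\,\Phi_i(\pi_i)+C2^{-di/q}.$$

The series $\sum_i2^{di/2-di/q}$ converges because $q<2$. Iterating, and using (12) once more, we obtain

$$\mathrm E\,\Phi_I(\pi)\le C2^{-dI/2}=C(\varepsilon/u)^{q/2}. \tag{14}$$

*Step 3: The signs cannot be learned.* Given $\eta$ and $S_0$, let $\bar\mu$ be the average of the laws of $z_1,\dots,z_m$. For a stationary start, $\bar\mu=\pi$. Otherwise (4) gives $\Delta(\bar\mu,\pi)\le3\tau/m$.

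Let $T_A$ be the total variation distance between the law of $(S_0,S)$ under $\eta$ and its law after flipping $\omega_A$. The two pilot laws are at distance at most $C\varepsilon(Nh_1^d)^{1/2}\le C\varepsilon/u$. Given the pilot, the two laws of $z_1$ are at distance at most $C\varepsilon/u$; for a stationary start this is Lemma 1. For the transitions, apply Lemma 2, the chain rule and Pinsker's inequality. Altogether,

$$T_A\le C\varepsilon/u+\varepsilon\,\mathrm E\big[\sqrt{m\bar\mu(A)}\,\big|\,\eta\big].$$

The Cauchy–Schwarz inequality within each cell gives $M^{-1}\sum_A\sqrt{\bar\mu(A)}\le M^{-1/2}\Phi_I(\bar\mu)$. By (13) and (14),

$$\frac1M\sum_A\mathrm E\,T_A\le C\Big[\frac\varepsilon u+\big(m\varepsilon^{2+D}u^{-q}\big)^{1/2}+\big(\tau\varepsilon^{2+D-q}\big)^{1/2}\Big]. \tag{15}$$

The last term is absent for a stationary start, and $C$ does not depend on $c_1$.

By (6), the first two terms in the bracket are at most $2c_1$ and $c_1$. Since $q\le D/2$, we have $(2+D-q)^2\ge2(2+D)$. Together with $\delta\le m^{-1/(2+D)}$, this gives $\tau_m\delta^{2+D-q}\le1$. So the third term is at most $c_1$ when $\tau\le\tau_m$. Choose $c_1$ so that (15) is at most $1/2$.

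We finish with Assouad's argument [13]. For $x$ in the interior of $A$, the Bayes label is $\omega_A$. Averaged over $\omega_A$, the probability that $\hat f(x)\ne\omega_A$ is at least $(1-T_A)/2$. Also $\int_A|\eta|\ge ch_1^{d+\alpha}$. The expected excess error, averaged over the digits and signs, is therefore at least

$$c\,Mh_1^{d+\alpha}\gtrsim\varepsilon^{1+q}\gtrsim\delta^{1+q}.$$

This proves Theorem 1. ■

## IV. Optimal Markov Sampling Algorithms

### A. The Algorithms

In this section, $b$ is the largest integer power of $2$ with $b^\alpha\le u$. By (6), $h\le b$. Partition all of $\mathcal X$ into cells of side $b$, and let $B(x)$ be the cell containing $x$.

The first algorithm uses no pilot. It stays in a cell for as long as the labels seen there remain balanced. An acceptance rule sees only the last accepted sample, so the running count of labels is stored in the fine position of that sample.

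Assume $\sigma\tau\ge8$, and let $J$ be the largest integer with $8\cdot4^J\le\sigma\tau$. Fix $\kappa\in(1,2/q)$. Fix $A_0\ge2(1+L)$ so large that $4A_0^{-2}\sum_{l\ge1}4^{-(\kappa-1)l}\le1/4$. Put

$$t_{j,k}=A_02^{-j+\kappa(j-k)},\qquad\mathcal W=\{(j,n,s)\in\mathbb Z^3:0\le j\le J,\ 0\le n<4^j,\ |s|\le n\}.$$

Cut every $h$-cube into $|\mathcal W|$ congruent slabs indexed by $\mathcal W$. The *address* of $x$ is its cell together with the index of its slab.

**Algorithm 1: Irreversible Markov Sampling**

Let the current sample $z=(x,y)$ have address $(B,j,n,s)$. Steps 1–3 define a random target address.

*Step 1:* With probability $1-\sigma$, the target is the current address. Otherwise call the transition *active*, replace $(n,s)$ by $(n+1,s+y)$, and go to Step 2.

*Step 2:* *Restart* if any of the following occurs:

- $n=4^j$;
- $n=4^k$ for some $0\le k<j$, and $|s|/n>t_{j,k}$ (test $k$ fails);
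- an independent coin with success probability $4^{-J-1}$ succeeds.

*Step 3:* If there is no restart, the target is $(B,j,n,s)$. Otherwise it is $(B',j',0,0)$, where $B'$ is a uniform cell and $j'\in\{0,\dots,J\}$ is drawn independently with probability proportional to $2^{-\zeta j'}$.

*Step 4:* Accept a candidate $z_*=(x_*,y_*)$ with probability $a(z,z_*)=\Pr\{\text{the target is the address of }x_*\}$.

All addresses have the same volume. By (3), the next address therefore has the law of the target, and the next input is uniform among the points with that address.

**Algorithm 2: Independent Thinning With a Pilot**

*Step 1:* For each cell $B$, compute $\hat\eta_B=(Nb^d)^{-1}\sum_{(x,y)\in S_0}y\,\mathbf 1_B(x)$.

*Step 2:* Accept a candidate $(x_*,y_*)$ with probability $w(x_*)=\big(1+|\hat\eta_{B(x_*)}|/u\big)^{-(2-\zeta)}$.

*Remark 3:* Leaving a cell once its label is clear is the elimination idea of active learning [6], [7]. Markov designs driven by the last label go back to the up-and-down method [14], and testing with a finite memory to [15]. Thinning by a pilot model is used, for example, in [16]. What must be shown here is that these ideas give the exact order (5) within the prescribed $\sigma$ and $\tau$.

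### B. Proof of Theorem 2

We may assume that $m$ exceeds a large constant, since otherwise $\delta\gtrsim1$. By Lemma 3, it suffices to find a sampler of the required type that ignores the candidate's label and satisfies (9).

Fix $x$ with $t=|\eta(x)|\ge\delta$. Put $v=\max\{t,u\}$ and $W=\delta^{-2}(u/v)^{2-\zeta}$. By (6),

$$W=t^{-2}(t/\delta)^\zeta\big(\min\{t,u\}/\delta\big)^{2-\zeta}\ge\tfrac14t^{-2}(t/\delta)^\zeta\ge\tfrac14(t/\delta)^\zeta. \tag{16}$$

We repeatedly use the Chernoff bound: a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. At least one of the following three cases applies.

*Case 1: $H<24$.* Use random sampling. Then $m(x)$ is binomial with mean $mh^d\asymp\delta^{-2}\ge W$, and (9) follows from (16).

*Case 2: $N^{2/(2+D)}\ge H/3$.* Use Algorithm 2, which has mixing time $1$ and irreversibility $0$. Here $Nb^d\asymp u^{-2}$, and $|\mathrm E\hat\eta_{B(x')}-\eta(x')|\le Lu$ for all $x'$. By Bernstein's inequality, each moment of

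$$\xi(x')=1+|\hat\eta_{B(x')}-\eta(x')|/u$$

is bounded by a constant.

Put $w_0=(1+|\eta|/u)^{-(2-\zeta)}$. Then $\xi^{-2}w_0\le w\le\xi^2w_0$, and $\int w_0\lesssim u^q$ by (1). By Minkowski's inequality, each moment of $u^{-q}\int w$ is bounded by a constant. By the Cauchy–Schwarz inequality, the same holds for

$$U=\frac{w_0(x)}{w(x)}\,u^{-q}\int w .$$

Given the pilot, the number of $x_2,\dots,x_m$ in the $h$-cube of $x$ is binomial with mean $(m-1)h^dw(x)/\int w\gtrsim W/U$. Markov's inequality gives $\Pr\{U>(t/\delta)^{\zeta/2}\}\lesssim(\delta/t)^4$. Now (9) follows from (16).

*Case 3: $H\ge24$ and $\sigma\tau\ge H/3$.* Use Algorithm 1. Here $b^\alpha\le u\le2^{-J}\lesssim u$. We proceed in five steps.

*Step 1: The type of the sampler.* From every state, the coin causes a restart with probability $\rho=\sigma4^{-J-1}\ge2/\tau$. The law after a restart does not depend on the state. Hence $t_{\rm mix}\le\lceil\rho^{-1}\ln4\rceil\le2/\rho\le\tau$.

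Let $P_e$ denote $P$ conditioned on the address $e$. The stationary law has the form $\sum_ep_eP_e$. Thus $F$ dominates $(1-\sigma)\sum_ep_e\,P_e\otimes P_e$, a symmetric measure of mass $1-\sigma$. Therefore $\operatorname{irr}(Q_P)\le\|F-F^\top\|_{TV}\le\sigma$.

*Step 2: The mean length of a run.* Restarts divide the chain into an initial piece of length $\ell_0$ and i.i.d. *runs* of lengths $\ell_1,\ell_2,\dots$. Each run has a cell $B$ and a level $j$.

Condition on $B$ and $j$, and imagine the run continued for all $4^j$ active transitions. Let $s_n$ be the label sum after $n$ of them. For every $x'\in B$,

$$|s_n/n-\eta(x')|\le L2^{-j}+|M_n|/n, \tag{17}$$

where $M_n$ is a martingale with $\mathrm EM_n^2\le n$.

We have $t_{j,k}\ge\max\{2^{-k},L2^{-j}\}$. So (17) and Chebyshev's inequality show that test $k$ is passed with probability at most $\min\{1,16t_{j,k}^2/\eta(x')^2\}$. Averaging over $x'$ and $B$ and using (1) bounds this by $Ct_{j,k}^q$. Since $\kappa q<2$, the mean number of active transitions in a run of level $j$ is at most

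$$1+C\sum_{k<j}4^{k+1}t_{j,k}^q\lesssim2^{j(2-q)}.$$

Average over $j$, using $\zeta<2-q$. Wald's identity then gives $\mathrm E\ell_1\le\Lambda$, where

$$\Lambda=C\sigma^{-1}u^{-(2-q-\zeta)}\lesssim\tau_m=o(m).$$

*Step 3: Many runs are completed.* Define $\gamma$ by $e^{-\gamma}=1-\rho/2$. At any time, the remaining length of the current run is stochastically dominated by a geometric variable $\Gamma$ with parameter $\rho$, and $\mathrm Ee^{\gamma\Gamma}=2$. Hence $\mathrm Ee^{\gamma\ell_0}\le2$. The identity

$$e^{\gamma\ell}-1=\frac\rho2\sum_{k=0}^{\ell-1}e^{\gamma(\ell-k)}$$

also gives $\mathrm Ee^{\gamma\ell_1}\le1+\rho\Lambda$. For $n_*=\lfloor m/(4\Lambda)\rfloor\asymp m/\Lambda$, it follows that

$$\Pr\{\ell_0+\dots+\ell_{n_*}>m\}\le2e^{-\rho m/4}\le2e^{-m/(2\tau_m)}\lesssim\delta^4. \tag{18}$$

The last inequality holds because $m/\tau_m$ is a positive power of $m$, while $1/\delta$ is at most polynomial in $m$.

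*Step 4: Many runs stay long in $B(x)$.* Let $j\le J$ be the largest integer with $2^{-j}\ge t$, so that $2^{-j}\asymp v$. Call a run *good* if it has cell $B(x)$, level $j$ and length at least $4^j/(4\sigma)$. A run with this cell and level is good unless one of three events occurs.

- Some test fails. By (17), failure of test $k$ requires $|M_{4^k}|/4^k>t_{j,k}/2$. This has probability at most $4A_0^{-2}4^{-(\kappa-1)(j-k)}$, and the sum over $k<j$ is at most $1/4$.
- The coin succeeds within $4^j$ active transitions. This has probability at most $1/4$.
- At least $4^j$ of the first $\lfloor4^j/(4\sigma)\rfloor$ transitions are active. By Markov's inequality, this has probability at most $1/4$.

Thus each run is good with probability at least $cb^d2^{-\zeta j}$. The number of good runs among the first $n_*$ is binomial, with mean

$$G\gtrsim m\sigma u^{2+D-q}(v/u)^\zeta. \tag{19}$$

We have $\sigma u^2\ge1/(3\tau_m)$ and $\tau_mu^2\ge1/3$. By (6) and $D-q\ge q>\zeta$,

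$$m\sigma u^{2+D-q}\gtrsim\frac{mu^{D-q}}{\tau_m}=(\tau_mu^2)^{\frac{D-q}2}\gtrsim(u/\delta)^\zeta .$$

Hence $G\gtrsim(t/\delta)^\zeta$. By the Chernoff bound and (18), at least $G4^j/(8\sigma)$ of the inputs $x_2,\dots,x_m$ lie in $B(x)$, except with probability at most $C(\delta/t)^4$.

*Step 5: From the cell to the $h$-cube.* Given the past and its own address, each new input is equally likely to lie in any $h$-cube of its cell. So the successive visits of the infinite chain to $B(x)$ hit the $h$-cube of $x$ independently, each with probability $(h/b)^d\asymp(\delta/u)^D$.

By (19) and (6), the mean number of hits among the first $\lceil G4^j/(8\sigma)\rceil$ visits is at least

$$c\,mu^{2+D-q}(v/u)^\zeta\,v^{-2}(\delta/u)^D=cW .$$

Step 4, the Chernoff bound and (16) now give (9). This proves Theorem 2, and Corollary 1 follows from the two theorems. ■

## V. Discussion

### A. Explanation of the Learning Performance

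A sampler gains by spending its samples where $|\eta|$ is small, so it must first detect that region. By Lemma 1, its stationary law barely responds to changes of $\eta$ much smaller than $(1+\sigma\tau)^{-1/2}$. A pilot resolves $\eta$ to accuracy $N^{-1/(2+D)}$. Together they can locate the set $\{|\eta|\lesssim u\}$, but nothing finer. That set may have volume $u^q$, and concentrating on it multiplies the local sample size by $u^{-q}=H^{q/2}$.

This also shows that the exponent $1/2$ in Lemma 1 is optimal. With a smaller exponent, the proof of Theorem 1 would give a lower bound that contradicts Theorem 2.

### B. Scope of the Results

As in [1], the sample size $m$ counts accepted samples. Algorithm 1 inspects on average $|\mathcal W|b^{-d}$ unlabeled inputs per acceptance. It is designed to establish the optimal rate, and we make no claim about its practical speed. It uses the parameters of $\mathcal P$ and the uniform marginal. The SVM in Theorem 2 is regularized strongly enough to act as a kernel vote. By Theorem 1, no other learning algorithm achieves a better order.

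Our results concern worst-case rates. They do not exclude constant-factor improvements from Metropolis sampling on particular datasets, such as those reported in [1].

Both proofs use $q<2$. We have not determined the rate for $q\ge2$, which is nontrivial only when $\alpha\le1/2$. The cases $d=1$ and $\alpha>1$ are also not covered.

## VI. Conclusion

We determined how much the dependence in Markov sampling can improve SVM classification over Hölder classes with Tsybakov noise. The optimal gain in sample size is of order $(1+\sigma\tau+N^{2\alpha/(2\alpha+d)})^{q/2}$. Under detailed balance, all of the gain in rate comes from the pilot. Without detailed balance, a fixed acceptance rule can trade mixing time for accuracy, at every rate from that of random sampling to that of active learning. It remains open whether the product $\sigma\tau$ also governs the sparsity of the classifiers observed in [1].
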